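\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Spectral clustering without mistakes]{Spectral Clustering without mistakes:\\ how far the hot spots can be trusted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sort the vertices of a stochastic block model by the size of their entry in the second eigenvector and classify them by its sign. We locate the first mistake, and we find the largest number of vertices that any method can select and classify with no mistake. For a strong signal the two answers agree on the logarithmic scale, and $n-o(n)$ vertices can be classified without error well below the exact recovery threshold. For dense graphs with bounded signal-to-noise ratio, both answers have the form $\exp((c+o(1))\sqrt{\log n})$, with different explicit constants. For edge probabilities $a/n$ and $b/n$, the optimal number jumps at the Kesten--Stigum threshold from $1$ to $(a/b)^{(1+o(1))\log n/\log\log n}$.
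\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction.}
Let $A$ be the adjacency matrix of a graph with two clusters, and let $v_2$ be a unit eigenvector for its second largest eigenvalue. Spectral clustering assigns the vertex $i$ to a cluster according to the sign of $v_2(i)$. DePavia \& Steinerberger \cite{ds} proposed, by analogy with the Hot Spots conjecture, that this assignment is most reliable where $|v_2(i)|$ is largest. For the stochastic block model with fixed edge probabilities, they showed that these hot spots have an unusually large surplus of neighbors in their own cluster.

In that regime every sign is correct. We weaken the signal until mistakes are unavoidable and ask where in the ranking they begin.

\begin{quote}
\textit{The First Mistake.} Classify the vertices in order of decreasing $|v_2(i)|$. How far does one get before the first mistake? Could another method, free to choose which vertices it classifies, get further?
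\end{quote}

\subsection{The Main Idea.}
Imagine an oracle that sees the graph and every label except that of $i$. Let $e^{L_i}$ be the odds it gives to the true label of $i$. To be right about $k$ vertices at once, one should need odds of about $k:1$ on each. This suggests an analogue of the $h$-index,
$$H=\max\{k:\ \text{at least $k$ vertices have } e^{L_i}\ge k\}.$$
A short argument shows that no method gets substantially further than $H$. Whether one gets that far depends on the regime.
\begin{itemize}
\item For a strong signal, the hot spots of $v_2$ reach $H^{1-o(1)}$.
\item For a weak signal on a dense graph, there is a stronger obstruction, which we determine exactly. The hot spots fall short of it.
\item For bounded degrees, $H^{1-o(1)}$ can again be reached everywhere above the Kesten--Stigum threshold, however small the achievable correlation with the truth is. Below the threshold, not even two vertices can be classified.
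\end{itemize}

\subsection{Related results.}
The thresholds for recovering all labels \cite{abh,mns3} and for beating a random guess \cite{mas,mns1,mns2} are known. So is much about the \emph{number} of mistakes, both for optimal methods \cite{dam,yp} and for spectral ones \cite{afwz,zhang}. These results do not say how large a set free of mistakes can be identified, and we are not aware of earlier work on that question for the block model.

Classification with the option to abstain goes back to Chow \cite{chow}, and our exponent $\Phi$ below resembles Forney's exponent for decoding with erasures \cite{forney}. For mixture models, Marandon, Rebafka, Roquain \& Sokolovska \cite{mar} control the proportion of mistakes among the selected items. Ndaoud, Radchenko \& Rava \cite{nrr} study how a few abstentions reduce the separation needed in a Gaussian mixture; part (2) of our Corollary is a graph counterpart of that phenomenon. Partial but error-free estimators also appear in graph alignment \cite{cul}.

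We borrow several techniques. Lemma 3 adapts the leave-one-out argument of Abbe, Fan, Wang \& Zhong \cite{afwz}. The constant $\gamma$ in Theorem 2 and the recursion leading to it come from Deshpande, Abbe \& Montanari \cite{dam}. Holding out vertices is a standard device, used for example in \cite{mns2}. Section 5.2 combines the high-temperature expansion, as in \cite{alr}, with a second moment bound, as in \cite{mns1}. The non-reconstruction theorem of \cite{mns1} concerns a pair of vertices fixed in advance, whereas we must handle a pair chosen after seeing the graph.

\section{Results}

\subsection{Stochastic Block Model.}
Let $0<q<p<1$ depend on $n$. The labels $g_1,\dots,g_n$ are independent uniform signs, so the clusters have approximately equal size (in \cite{ds} the sizes are exactly equal). Given $g$, distinct vertices are joined independently, with probability $p$ if their labels agree and $q$ otherwise. Put
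$$\bar p=\frac{p+q}{2},\qquad \delta=\frac{p-q}{2},\qquad \kappa=\sqrt{\bar p(1-\bar p)},\qquad \theta=\frac{\delta\sqrt n}{\kappa}.$$
Thus $\theta^2$ is the signal-to-noise ratio. We write w.h.p.\ for `with probability tending to 1'.

A \emph{partial labeling} is a vector $x\in\{-1,0,1\}^n$ computed from $A$, possibly using $p$, $q$ and independent randomness. Its size $|x|$ is the size of its support. It is \emph{error-free} if $x_ig_i$ is constant on that support. A sequence $N=N(n)$ is \emph{attainable} if some partial labeling is w.h.p.\ error-free and of size at least $N$. Finally, $R$ is the largest $k$ such that the signs of the $k$ entries of $v_2$ of largest modulus form an error-free partial labeling.

\subsection{The Main Result.}
Let $f(\alpha)=p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha}$ and
$$\psi(\alpha)=\frac n2\log\big(f(\alpha)f(1-\alpha)\big),\qquad \Phi=\min_{\alpha\ge1}\frac{\log n+\psi(\alpha)}{\alpha}.$$
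We also need the Kullback--Leibler divergence
$$D=\psi'(1)=\frac{n(p-q)}{2}\log\frac{p(1-q)}{q(1-p)}.$$

\begin{theorem}[Optimality of the Hot Spots]
Suppose that $\theta\to\infty$ and that $q\ge cp$, $p\le1-c$ and $n(p-q)\ge c\log n$ for a fixed $c>0$. Fix $\varepsilon>0$.
\begin{enumerate}
\item W.h.p.\ both $\log R$ and $\log H$ equal $(1+o(1))\Phi$.
\item For every partial labeling, $\Pb(x\text{ is error-free and }|x|\ge e^{(1+\varepsilon)\Phi})\to0$.
\item If $D\ge(1+\varepsilon)\log n$, then $R=n-o(n)$ w.h.p. If $D\le(1-\varepsilon)\log n$, then $n^{1-c'}$ is not attainable for some $c'>0$.
\end{enumerate}
\end{theorem}

\subsection{Weak Signals.}
The assumption $\theta\to\infty$ cannot be dropped. Let $F(s)=\E\tanh^2(s+\sqrt s\,Z)$, where $Z$ is a standard Gaussian. This function is continuous, increasing and strictly concave, with $F(0)=0$. For $\theta>1$ the equation $\gamma=\theta^2F(\gamma)$ has a unique positive solution $\gamma$ \cite[\S3.2]{dam}.

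\begin{theorem}[Dense Graphs]
Fix $\bar p\in(0,1)$ and $\theta>1$.
\begin{enumerate}
\item W.h.p.\ $\log R=(1+o(1))\sqrt{8(\theta^2-1)\log n}$.
\item The size $\exp\sqrt{8c\log n}$ is attainable in polynomial time if $0<c<\gamma$, and is not attainable if $c>\gamma$.
\end{enumerate}
\end{theorem}

The number $1-F(s)$ is the least mean square error in estimating $g_1$ from $\sqrt s\,g_1+Z$. It is strictly smaller than the error $1/(1+s)$ of the best linear estimate. Therefore
$$\theta^2-1<\gamma<\theta^2,$$
and the hot spots are not optimal. The first mistake nevertheless comes later than any power of $\log n$, even when $\theta$ is barely above 1.

For bounded degrees the leading eigenvectors of $A$ are governed by the vertices of highest degree (see \cite[\S2.3]{mns2}), so we only ask for the optimum.

\begin{theorem}[Sparse Graphs]
Let $p=a/n$ and $q=b/n$ with $a>b>0$ fixed.
\begin{enumerate}
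\item If $(a-b)^2>2(a+b)$, then $(a/b)^{c\log n/\log\log n}$ is attainable in polynomial time for $c<1$, and is not attainable for $c>1$.
\item If $(a-b)^2<2(a+b)$, then $2$ is not attainable. Every partial labeling satisfies
$$\Pb(x\text{ is error-free and }|x|\ge2)\le\frac{a^2}{a^2+b^2}+o(1).$$
\end{enumerate}
\end{theorem}

We leave the case $(a-b)^2=2(a+b)$ open. The algorithm in (1) uses unusually reliable vertices to find still more reliable ones, in the spirit of the algorithmic challenge posed in \cite{ds}.

\subsection{Some Implications.}

\begin{corollary}
\begin{enumerate}
\item If $p=a\log n/n$ and $q=b\log n/n$ with $a>b>0$ fixed, then $R=n^{\xi+o(1)}$ w.h.p., where
$$\xi=\min_{\alpha\ge1}\frac{2+a^\alpha b^{1-\alpha}+a^{1-\alpha}b^\alpha-a-b}{2\alpha}.$$
We have $\xi<1$ if $(a-b)\log(a/b)<2$, and $R=n-o(n)$ w.h.p.\ if $(a-b)\log(a/b)>2$.
\item If $\bar p$ is fixed, $\theta\to\infty$ and $\theta^2\le\frac12\log n$, then w.h.p.
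$$\log R=(1+o(1))\big(2\theta\sqrt{2\log n}-2\theta^2\big).$$
If instead $\theta^2=c\log n$ with $c>1/2$ fixed, then $R=n-o(n)$ w.h.p.
\end{enumerate}
\end{corollary}

For comparison, exact recovery requires $\sqrt a-\sqrt b\ge\sqrt2$ in the first case and $\theta^2\ge(2-o(1))\log n$ in the second \cite{abh,mns3}. With $b=1$, it requires $a\ge5.82\ldots$, while the first mistake is among the last $o(n)$ vertices as soon as $a>2.89$. For $(a,b)=(2,1)$ we get $\xi\approx0.84$, and no method has a larger exponent.

\section{Proof of Theorem 1}

\subsection{Preliminaries.}
Put
$$\beta=\log\frac{p(1-q)}{q(1-p)},\qquad r=\frac1\beta\log\frac{1-q}{1-p}\in(q,p),\qquad h_i(y)=\beta\sum_{j\ne i}(A_{ij}-r)y_j.$$
Let $\pi$ be the law of $g$ given $A$, and let $\sigma^{\oplus i}$ be $\sigma$ with its $i$-th sign flipped. By Bayes' rule,
\begin{equation}\label{flip}
\pi(\sigma^{\oplus i})=e^{-L_i(\sigma)}\pi(\sigma),\qquad\text{where } L_i(\sigma)=\sigma_ih_i(\sigma).
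\end{equation}
The log-odds of the oracle are $L_i=L_i(g)$.

Whenever we condition on $g$, we assume $|\ip{g}{\one}|\le n^{2/3}$, which holds w.h.p. We then write
$$A+pI=P+W,\qquad P=\bar p\,\one\one^T+\delta\,gg^T,$$
where $W$ has zero diagonal and independent centered entries above it. Its rows are denoted by $w_i$. If $np\gtrsim\log n$, then $\|W\|\lesssim\sqrt{np}$ w.h.p.\ \cite[Theorem 5.2]{lr}.

We use the inequalities of Bernstein, Hoeffding and Hanson--Wright \cite{ver}, and the Davis--Kahan theorem in the following form. Suppose all eigenvalues but one of a symmetric matrix $M$ are at distance at least $\Delta$ from $\mu$. Then any unit vector $v$ is within $2\|(M-\mu)v\|/\Delta$ of a unit eigenvector for the remaining eigenvalue.

\subsection{Three Lemmas.}
The first lemma holds for all $p$ and $q$ and is used in all three theorems.

\begin{lemma}
\begin{enumerate}
\item[(a)] Every partial labeling $x$, with support $S$, satisfies
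$$\E\Big[1_{\{x\text{ is error-free}\}}\sum_{i\in S}e^{-L_i}\Big]\le2.$$
In particular, $\Pb\big(x\text{ is error-free and }|x|\ge(K+1)(H+1)\big)\le2/K$.
\item[(b)] If the ordering $i_1,\dots,i_n$ of the vertices is computed from $A$, then w.h.p.\ $L_{i_k}>-\log(k\log^2n)$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $A$ and $x$. The vectors $\sigma^{\oplus i}$, with $\sigma=x$ on $S$ and $i\in S$, are distinct. Their $\pi$-masses thus sum to at most 1. The same holds for $-x$, and \eqref{flip} gives the first claim. At most $H$ vertices have $e^{L_i}\ge H+1$, so the sum is at least $K$ when $|x|\ge(K+1)(H+1)$. Markov's inequality completes (a).

By \eqref{flip}, $\Pb(L_{i_k}\le-t\mid A)\le e^{-t}$. A union bound over $k$ gives (b).
\end{proof}

For the rest of this section we assume the hypotheses of Theorem 1. They imply $\beta\asymp\delta/p$ and hence $D=\beta\delta n\asymp\beta^2np\asymp\theta^2$.

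\begin{lemma}
Let $T=\max(\Phi,D)$. Then $T\gtrsim\theta^2+\theta\sqrt{\log n}$. W.h.p.\ we have $\log H=(1+o(1))\Phi$, and at least $e^{(1-o(1))\Phi}$ vertices satisfy $L_i\ge(1-o(1))T$. If $D\ge\log n$, then $n-o(n)$ vertices do.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{psi2}
\psi''(\alpha)=\tfrac12n\beta^2\big(p_\alpha(1-p_\alpha)+q_\alpha(1-q_\alpha)\big),
\end{equation}
where $p_\alpha$ and $q_\alpha$ arise by multiplying the odds of $p$ and $q$ by $e^{\beta(\alpha-1)}$ and $e^{-\beta(\alpha-1)}$. Fix $K$ and let $1\le\alpha\le1+K\sqrt{\log n}/\theta$. Then $\beta(\alpha-1)\lesssim K\sqrt{\log n/(np)}$, which is bounded, and tends to $0$ if $p\ge n^{-1/2}$. Hence $p\le p_\alpha\le\min(C_Kp,\,p+o(1))$, and on this range, for large $n$,
\begin{equation}\label{curv}
c_1\theta^2\le\psi''\le C_K\theta^2,\qquad\text{with $c_1>0$ independent of $K$.}
\end{equation}
The derivative of $(\log n+\psi)/\alpha$ has the sign of $\alpha\psi'-\psi-\log n$. The function $\alpha\psi'-\psi$ equals $D$ at $\alpha=1$ and has derivative $\alpha\psi''$. By \eqref{curv}, the minimizer lies in the above range for a fixed large $K$. From now on $\alpha$ denotes this minimizer.

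Given $g$, the variable $L_i$ is a sum of independent terms, and
$$\log\E[e^{(s-1)L_i}\mid g]=n_1\log f(s)+n_2\log f(1-s),\qquad n_1,n_2=\tfrac n2+O(n^{2/3}).$$
For $s\ge1$ both summands and their first two derivatives are nonnegative. So this function and those derivatives agree with $\psi,\psi',\psi''$ up to a factor $1+O(n^{-1/3})$.

\textit{The case $D\ge\log n$.} Here $\alpha=1$, $\Phi=\log n$ and $T=D$. Each $L_i$ has mean $(1+o(1))D$ and variance $O(D)$. The claims follow from Chebyshev's inequality and $H\le n$.

\textit{The case $D<\log n$.} Here $\Phi=\psi'(\alpha)\ge D$ and $\theta^2\lesssim\log n$. Thus $T=\Phi\ge(\log n)/\alpha\gtrsim\theta\sqrt{\log n}$, and both $\theta$ and $\sqrt{\log n}$ are $o(\Phi)$. Since $\psi(\alpha)-(\alpha-1)\Phi=\Phi-\log n$, Chernoff's bound gives $\Pb(L_i\ge\Phi\mid g)\le2e^\Phi/n$. Hence $\log H\le(1+o(1))\Phi$ w.h.p.

Under the law tilted by $e^{(\alpha-1)L_i}$, the variable $L_i$ has mean $\Phi+o(1)$ and variance $O(\theta^2)$. Chebyshev's inequality under that law gives, for a large constant $C$,
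$$\Pb(L_i\ge\Phi-C\theta\mid g)\ge\tfrac13e^{\psi(\alpha)-(\alpha-1)(\Phi+C\theta)}=n^{-1}e^{\Phi-O(\sqrt{\log n})}.$$
Let $I_i$ be the indicator of this event, and let $c_{ij}$ be its covariance with the standardized variable $A_{ij}$. Rows $i$ and $j$ share only $A_{ij}$, so $\operatorname{Cov}(I_i,I_j)=c_{ij}c_{ji}$. Bessel's inequality gives $\sum_jc_{ij}^2\le\E I_i$. The variance of $\sum I_i$ is therefore at most twice its mean. This proves the count, and with it the lower bound on $H$.
\end{proof}

\begin{lemma}
W.h.p., for one choice of the sign of $v_2$,
$$\max_i\big|D\sqrt n\,v_2(i)-h_i(g)\big|=o\big(\theta^2+\theta\sqrt{\log n}\big).$$
\end{lemma}

\begin{proof}
Condition on $g$. Put $\Lambda=\delta n$ and $d=np$, so that $\|W\|\lesssim\sqrt d=o(\Lambda)$ w.h.p. A computation in the span of $\one$ and $g$ shows that the nonzero eigenvalues of $P$ are $(1+o(1))\bar pn$ and $(1+o(1))\Lambda$, and that the second eigenvector is within $o(1)$ of $g/\sqrt n$. The gap around the second eigenvalue is $\gtrsim\Lambda$.

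Let $W^{(i)}$ be $W$ with row and column $i$ set to zero. Let $u$ and $u^{(i)}$ be the second eigenvectors of $P+W$ and $P+W^{(i)}$, with norm $\sqrt n$ and nonnegative inner product with $g$. By Davis--Kahan, all of them are within $\eta\sqrt n$ of $g$, for a deterministic $\eta\to0$. The eigenvalue of $u$ is $\mu=(1+o(1))\Lambda$.

The vector $Pu=\mu u-Wu$ is constant on each cluster and lies within $o(\Lambda\sqrt n)$ of $\Lambda g$. Hence $\|Pu-\Lambda g\|_\infty=o(\Lambda)$. With $M=\|u\|_\infty\ge1$, we get $\ip{w_i}{u}=\mu u_i-(Pu)_i=O(\Lambda M)$, and so $\|(W-W^{(i)})u\|\lesssim\Lambda M$. Davis--Kahan now gives $\|u-u^{(i)}\|\lesssim M$, and therefore $\ip{w_i}{u-u^{(i)}}=o(\Lambda M)$.

The vector $y=u^{(i)}-g$ is independent of $w_i$, and $\|y\|_\infty\lesssim M$. Fix $K$ and set $s=K/(\|y\|_\infty+\sqrt{d/\log n})$. When $\|y\|\le\eta\sqrt n$,
$$\E[e^{\pm s\ip{w_i}{y}}\mid y]\le\exp(ps^2e^K\|y\|^2)\le\exp(\eta^2K^2e^K\log n)=n^{o(1)}.$$
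So w.h.p., for all $i$, we have $|\ip{w_i}{y}|\le2s^{-1}\log n\lesssim(M\log n+\sqrt{d\log n})/K$. As $K$ is arbitrary and $\log n\lesssim\Lambda$, we obtain
$$\mu u_i=\Lambda g_i+\ip{w_i}{g}+o\big(\Lambda M+\sqrt{d\log n}\big).$$
Bernstein's inequality gives $\|Wg\|_\infty\lesssim\sqrt{d\log n}$, so $\Lambda M\lesssim\Lambda+\sqrt{d\log n}$. Thus $\Lambda u_i=\Lambda g_i+\ip{w_i}{g}+o(\Lambda+\sqrt{d\log n})$. On the other hand,
$$h_i(g)/\beta=\Lambda g_i+\ip{w_i}{g}+(\bar p-r)\ip{g}{\one}+(r-p)g_i,$$
and the last two terms are $o(\Lambda)$. Multiplying by $\beta$ finishes the proof.
\end{proof}

\subsection{Proof of the Main Theorem.}
\begin{proof}
Order the vertices by decreasing $|v_2(i)|$, and choose the sign of $v_2$ as in Lemma 3. Let $N$ be the number of vertices supplied by Lemma 2. The error in Lemma 3 is $o(T)$, so
$$\sign(v_2(i_k))\,h_{i_k}(g)\ge(1-o(1))T\qquad\text{for all }k\le N.$$
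If such an $i_k$ is misclassified, then $L_{i_k}\le-(1-o(1))T$, and Lemma 1(b) forces $k\ge e^{(1-o(1))T}$. Hence $R\ge\min(N,e^{(1-o(1))T})$ w.h.p. This gives the lower bound in (1) and the first half of (3). Lemmas 1(a) and 2 give (2), which implies the upper bound in (1).

If $D\le(1-\varepsilon)\log n$, then \eqref{curv} gives $\psi(1+\eta)\le(\eta(1-\varepsilon)+C\eta^2)\log n$ for $0<\eta\le1$. A small fixed $\eta$ shows that $\Phi/\log n$ is bounded away from 1, and (2) completes the proof.
\end{proof}

\subsection{Proof of the Corollary.}
\begin{proof}
In (1), the minimizer is bounded, and $2\psi(\alpha)/\log n$ converges locally uniformly to $a^\alpha b^{1-\alpha}+a^{1-\alpha}b^\alpha-a-b$. Moreover $2D/\log n\to(a-b)\log(a/b)$. In (2), we have $D=(2+o(1))\theta^2$, and \eqref{psi2} gives $\psi''=(4+o(1))\theta^2$ on the range in \eqref{curv}. There $\psi(\alpha)=(2+o(1))\theta^2\alpha(\alpha-1)$, and it remains to minimize $\alpha^{-1}\log n+2\theta^2(\alpha-1)$.
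\end{proof}

\section{Proof of Theorem 2}

\subsection{Preliminaries.}
Put
$$\tau=\sqrt{2\log n},\qquad t_i(y)=\frac1\kappa\sum_{j\ne i}(A_{ij}-\bar p)y_j,\qquad \mu(y)=\frac{\theta\ip{g}{y}}{\sqrt n\,\|y\|}.$$
Since $\beta\kappa\sqrt n\to2\theta$ and $|\bar p-r|\le\delta$,
\begin{equation}\label{ht}
h_i(y)=(2\theta+o(1))\,t_i(y/\sqrt n)+O(1)\qquad\text{for }y\in[-1,1]^n.
\end{equation}
Condition on $g$ and on a vector $y$ that is independent of row $i$, with $\|y\|=O(1)$ and $\|y\|_\infty=O(n^{-1/3})$. Then $t_i(y)$ is a sum of independent terms of size $O(n^{-1/3})$, with bounded mean and variance $\|y\|^2+O(n^{-1/2})$. By Bernstein's inequality, for every $\varepsilon>0$ there is an $\varepsilon'>0$ with
\begin{equation}\label{bern}
\Pb\big(|t_i(y)|>(\|y\|+\varepsilon)\tau\big)\le n^{-1-\varepsilon'}.
\end{equation}
If also $\|y\|=1$ and $y_i=0$, the mean is $g_i\mu(y)$. Cram\'er's theorem for bounded independent summands \cite{fel} then gives
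\begin{equation}\label{cram}
\Pb(t_i(y)\ge t)=(1+o(1))\,\Pb\big(Z+g_i\mu(y)\ge t\big)\qquad\text{uniformly for }|t|\le\tau.
\end{equation}

\subsection{The first mistake of the eigenvector.}
Condition on $g$ and write $v=v_2$. All estimates in this subsection hold w.h.p., uniformly in $i$.

\textit{The correlation.} This step is standard. The matrix $X=W/(\kappa\sqrt n)$ is within $o(1)$ in norm of a Wigner matrix, as one sees by standardizing its entries and adding a diagonal. Hence $\|X\|\to2$. The isotropic semicircle law \cite[Theorem 2.3]{ky} says that, for deterministic unit vectors $y,y'$ and fixed $z>2$,
$$\ip{y}{(z-X)^{-1}y'}=m(z)\ip{y}{y'}+o(1),\qquad m(z)=\tfrac12\big(z-\sqrt{z^2-4}\big).$$
We may differentiate in $z$, since the second derivatives are locally bounded. At $z=\theta+1/\theta$ we have $m=1/\theta$ and $m'=-1/(\theta^2-1)$. So $y=(z-X)^{-1}g/\sqrt n$ satisfies
$$\ip{y}{g}/\sqrt n\to1/\theta,\qquad \ip{y}{\one}/\sqrt n\to0,\qquad\|y\|^2\to1/(\theta^2-1).$$
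Its projection $y'$ onto $\one^\perp$ therefore obeys $\|(A-z\kappa\sqrt n)y'\|=o(\sqrt n)$. Since $\lambda_1(A)\gtrsim n$ and $\lambda_3(A)\le\|W\|$, we conclude, for a suitable sign of $v$, that
\begin{equation}\label{bbp}
\lambda_2(A)=(z+o(1))\kappa\sqrt n,\qquad \ip{v}{g}/\sqrt n\to\rho:=\sqrt{1-\theta^{-2}}.
\end{equation}

\textit{The entries.} Delete vertex $i$ to obtain $A^{(i)}$, and let $\mathbf a$ be the deleted column without its diagonal entry. Let $v^{(i)}$ be the second unit eigenvector of $A^{(i)}$, extended by zero, with $\ip{v^{(i)}}{g}\ge0$. Let $G$ equal $(\lambda_2(A)-A^{(i)})^{-1}$ on the orthogonal complement of $v^{(i)}$, and $0$ on $v^{(i)}$. By interlacing and $\lambda_1(A^{(i)})\gtrsim n$, we have $\|G\|\lesssim n^{-1/2}$. The eigenvalue equation reads, for some $c_i\in[-1,1]$,
\begin{equation}\label{schur}
(v(j))_{j\ne i}=c_iv^{(i)}+v(i)\,G\mathbf a,\qquad v(i)\big(\lambda_2(A)-\ip{\mathbf a}{G\mathbf a}\big)=c_i\ip{\mathbf a}{v^{(i)}}.
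\end{equation}
By Davis--Kahan, $\one$ is within $O(1)$ of the top eigenspace of $A^{(i)}$. Thus $\ip{\one}{v^{(i)}}=O(1)$ and $\|G\,\E\mathbf a\|\lesssim n^{-1/2}$, so $\ip{\mathbf a}{G\mathbf a}=\ip{w_i}{Gw_i}+O(1)$.

Replacing $\lambda_2(A)$ by $z\kappa\sqrt n$ changes this form by $o(\sqrt n)$ and makes $G$ independent of $w_i$. The Frobenius norm of $G$ is $O(1)$, so by Hanson--Wright the form is $\kappa^2\operatorname{tr}G+O(\log n)$. By the semicircle law and interlacing, this equals $(1/\theta+o(1))\kappa\sqrt n$. Now \eqref{schur} becomes
$$(\theta+o(1))\sqrt n\,v(i)=c_i\big(t_i(v^{(i)})+O(1)\big).$$
Hoeffding's inequality gives $\|v\|_\infty\lesssim\tau/\sqrt n$. Since $\|G\mathbf a\|=O(1)$, it follows from \eqref{bbp} and \eqref{schur} that $c_i\to1$ and
\begin{equation}\label{entry}
\|v-v^{(i)}\|\lesssim\tau/\sqrt n,\qquad\theta\sqrt n\,v(i)=t_i(v^{(i)})+o(\tau).
\end{equation}

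\textit{There are many large entries.} Fix a set $B$ of $\lfloor n/\log^2n\rfloor$ vertices. Let $W^B$ be $W$ with these rows and columns set to zero. The vector $Pv$ is constant on clusters and has norm $O(\sqrt n)$, so $\|Wv\|_\infty\lesssim\tau$. Hence $\|(W-W^B)v\|\lesssim\tau\sqrt{|B|}=o(\sqrt n)$. The second eigenvector of $P+W^B$, with its sign aligned with $g$, is thus within $o(1)$ of $v$.

Set to zero its entries in $B$ and those of modulus above $n^{-1/3}$, and normalize. The resulting vector $y$ is still within $o(1)$ of $v$, and it is independent of the rows in $B$. Given $y$, the variables $t_i(y)$, $i\in B$, are independent. By \eqref{cram}, at least $n^\varepsilon$ of them exceed $(1-\varepsilon)\tau$, for each fixed $\varepsilon\in(0,1)$. By \eqref{bern}, $t_i(v^{(i)}-y)=o(\tau)$ for $i\in B$.

Call the $\lfloor\exp(\log^{2/3}n)\rfloor$ vertices with largest $|v(i)|$ \emph{hot}. By \eqref{entry}, every hot vertex has $|t_i(v^{(i)})|\ge(1-o(1))\tau$.

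\textit{The odds at a hot vertex.} The vector $y^{(i)}=g/\sqrt n-\rho v^{(i)}$ has norm at most $1$ and inner product $o(1)$ with $v^{(i)}$. For fixed $\eta>0$, applying \eqref{bern} to $v^{(i)}\pm\eta y^{(i)}$ gives
$$|t_i(v^{(i)})|+\eta\,|t_i(y^{(i)})|\le(1+\eta^2)\tau.$$
As $\eta$ is arbitrary, hot vertices have $|t_i(v^{(i)})|=(1+o(1))\tau$ and $t_i(y^{(i)})=o(\tau)$. By \eqref{ht}, they satisfy
$$h_i(g)=(1+o(1))\,T\sign(v(i)),\qquad T=2\theta\rho\tau=\sqrt{8(\theta^2-1)\log n}.$$
Lemma 1(b) now excludes a mistake before rank $e^{(1-\varepsilon)T}$. The sum of $e^{-L_i}$ over the first $e^{(1+\varepsilon)T}$ ranks diverges, so Lemma 1(a) forces a mistake among them. This proves part (1). \qed

\subsection{The upper bound.}
The idea is that a reliable vertex has to look reliable under several independent samples from $\pi$, and hence under their average, which is a shorter vector.

Suppose that $x$ attains $N=\exp\sqrt{8c\log n}=e^{2\sqrt c\,\tau}$. Fix $k$ and, given $(A,x)$, draw $\sigma^1,\dots,\sigma^k$ independently from $\pi$. Each triple $(A,x,\sigma^l)$ has the law of $(A,x,g)$. So w.h.p.\ there are signs $s_l$ with $s_l\sigma^l=x$ on the support $S$ of $x$, and by Lemma 1(a),
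$$\sum_{i\in S}\sum_{l=1}^ke^{-L_i(\sigma^l)}\le\log n.$$
Some $i\in S$ therefore has $x_ih_i(s_l\sigma^l)\ge\log(N/\log n)$ for every $l$. Since $h_i$ is linear, \eqref{ht} gives
\begin{equation}\label{large}
|t_i(y)|\ge\Big(\frac{\sqrt c}{\theta}-o(1)\Big)\tau\qquad\text{for }y=\frac1{k\sqrt n}\sum_ls_l\sigma^l.
\end{equation}

We claim that w.h.p.\ $|t_i(y)|\le(\|y\|+\varepsilon)\tau$ for all $i$ and all $2^k$ choices of signs, even though $y$ depends on row $i$. Fix $i$. Let $A'$ be $A$ without row and column $i$, and let $\pi'$ be the law of $g$ given $A'$. We compare with a reference law under which $A'$ is distributed as before, the $\sigma^l$ are independent samples from $\pi'$, and row $i$ has Bernoulli$(\bar p)$ entries independent of everything else. Under this law \eqref{bern} holds. Put
\begin{equation}\label{omega}
\omega_{ij}=\frac{\delta(A_{ij}-\bar p)}{\kappa^2},\qquad\Gamma(\sigma)=\prod_{j\ne i}(1+\omega_{ij}\sigma_i\sigma_j),\qquad\bar\Gamma=\sum_\sigma\pi'(\sigma)\Gamma(\sigma).
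\end{equation}
Given $A'$, the true density of row $i$ is $\bar\Gamma$, and $\pi=\pi'\Gamma/\bar\Gamma$. Moreover $\Gamma(\sigma)=\Gamma_0e^{L_i(\sigma)/2}$, where $\Gamma_0=\prod_j(1-\omega_{ij}^2)^{1/2}\le1$. As $\pi'$ is invariant under flipping $\sigma_i$, we have $\bar\Gamma\ge\Gamma_0$. The density of the true joint law with respect to the reference law is thus
$$\bar\Gamma^{1-k}\prod_l\Gamma(\sigma^l)\le\exp\Big(\frac12\sum_lL_i(\sigma^l)\Big).$$
Apply \eqref{ht} and \eqref{bern} to the true labels. They show that w.h.p.\ $L_i(\sigma^l)=O(\tau)$ for all $i$ and $l$. On this event the density is $n^{o(1)}$, and a union bound over $i$ and the signs proves the claim.

Together with \eqref{large}, the claim gives $\|y\|\ge\sqrt c/\theta-2\varepsilon$ w.h.p. On the other hand, \cite[Theorem 1.4]{dam} states that $\E\big(\E[g_1g_2\mid A]^2\big)\to\gamma^2/\theta^4$. Equivalently, $\E\ip{\sigma^1}{\sigma^2}^2/n^2\to\gamma^2/\theta^4$. However the signs are chosen,
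$$\E\|y\|^2\le\frac1k+\frac{\E|\ip{\sigma^1}{\sigma^2}|}{n}\le\frac1k+\frac{\gamma}{\theta^2}+o(1).$$
Letting $\varepsilon\to0$ and $k\to\infty$ gives $c\le\gamma$. \qed

\subsection{The algorithm.}
Call a pair $(u,\mu)$, with $0<u<1$ and $\mu>0$, \emph{good} if the following holds. From the graph induced on any prescribed set $U$ of at least $un$ vertices, one can compute in polynomial time a list of boundedly many vectors $y\in[-1,1]^U$ with $\|y\|^2\gtrsim n$, which w.h.p.\ contains one with $\mu(y)\ge\mu$.

\textit{A good pair exists.} If $u\theta^2>1$, then by \eqref{bbp} the second eigenvector $v$ of the induced graph has $|\ip{v}{g}|\ge c_0\sqrt n$ w.h.p., for some $c_0>0$. Clip the entries of $\sqrt n\,v/K$ to $[-1,1]$. The result satisfies $|\ip{y}{g}|\ge(c_0-1/K)n/K$. Take $K=2/c_0$ and the list $\{y,-y\}$.

\textit{Improving it.} If $(u,\mu)$ is good, so is $(u',\mu')$ whenever $u<u'<1$ and $\mu'^2<u'\theta^2F(\mu^2)$. Indeed, split $U$ into boundedly many blocks $B$ of linear size at most $(u'-u)n$. For each $B$, pick a vector $y^B$ from the list for $U\setminus B$ and a number $\nu_B$ from a fine grid in $[\mu,\theta]$. Set
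$$y_i=\tanh\big(\nu_B\,t_i(y^B)/\|y^B\|\big)\qquad(i\in B).$$
The new list consists of the outcomes of all these choices, omitting those of too small norm.

For one choice, determined for each $B$ by $g$ and the edges in $U\setminus B$, we have $\mu(y^B)\ge\mu$ and $\nu_B$ is the grid point nearest to $\mu(y^B)$. The variables $t_i(y^B)$, $i\in B$, are then conditionally independent and obey \eqref{cram}. Recall the standard identity $\E\tanh(s+\sqrt sZ)=F(s)$. By the law of large numbers, the averages of $g_iy_i$ and of $y_i^2$ over $B$ both equal $F(\mu(y^B)^2)$, up to an error that vanishes with the mesh of the grid. Summing over the blocks gives $\mu(y)\ge\mu'$.

Let $\gamma'>0$ be the supremum of $\mu^2$ over all good pairs. We have shown that $\gamma'\ge\theta^2F(\gamma')$. Since $\theta^2F(s)>s$ on $(0,\gamma)$, it follows that $\gamma'\ge\gamma$.

\textit{Selecting the vertices.} Given $c<\gamma$, take a good pair with $\sqrt c<\mu_0<\mu$. Split the vertices into $U$, with $|U|\ge un$, and two sets $B_1,B_2$ of linear size. Normalize the vectors in the list for $U$. For each of them, the average of $t_i(y)^2$ over $B_1$ is $1+\mu(y)^2+o(1)$ w.h.p. So the vector $y$ maximizing this average has $|\mu(y)|\ge\mu_0$.

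Let $t=(1-\varepsilon)\tau$. By \eqref{cram}, w.h.p.\ at least $n^\varepsilon$ vertices of $B_2$ pass the test $t_i(y)\ge t$. Give the label $+1$ to the first $\lceil e^{2\sqrt c\,\tau}\rceil$ of them. Condition on the labels and edges in $U\cup B_1$ and on the set of vertices that pass. Each selected vertex has $g_i\ne\sign\mu(y)$ with probability at most
$$(1+o(1))\frac{\Pb(Z\ge t+\mu_0)}{\Pb(Z\ge t-\mu_0)}\le2e^{-2\mu_0t}.$$
If $(1-\varepsilon)\mu_0>\sqrt c$, a union bound shows that the labeling is error-free w.h.p. This completes the proof of Theorem 2. \qed

\section{Proof of Theorem 3}

\subsection{Above the threshold.}
Let $\Delta=\log n/\log\log n$. All degrees are at most $(1+o(1))\Delta$ w.h.p., and $L_i\le\beta(\deg(i)+a)$, where $e^\beta\to a/b$. Thus $H\le(a/b)^{(1+o(1))\Delta}$, and Lemma 1(a) settles the case $c>1$.

Now let $c<1$. Consider a set $B$ of linear size whose labels we condition on, and let $B_\pm$ be its two label classes. Let $i\notin B$ be a vertex whose label and edges have not been examined, and let $d_i(B)$ be its number of neighbors in $B$. This is a sum of two binomial variables. Uniformly for $k\le\log n$,
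$$\Pb(d_i(B)=k\mid g_i=\pm1)=(1+o(1))\frac{e^{-m_\pm}m_\pm^k}{k!},\qquad m_\pm=\frac{a|B_\pm|+b|B_\mp|}{n}.$$
In particular,
\begin{equation}\label{pois}
\Pb(g_i=-1\mid d_i(B)=k)\le2e^a(m_-/m_+)^k.
\end{equation}

Split the vertices into $V_0,V_1,V_2$, where $|V_1|=|V_2|=\lfloor\eta n\rfloor$. Take $\eta$ so small that the graph on $V_0$ is still above the threshold. By \cite[Theorem 2.9]{mns2}, a polynomial-time algorithm then finds signs $\hat g$ on $V_0$ with $|\ip{\hat g}{g}|\gtrsim n$ w.h.p. As $V_0$ is nearly balanced, the set $B_0=\{\hat g=1\}$ has a linear excess of one label, which we may call $+1$. So for $B_0$ the ratio $m_-/m_+$ is bounded away from 1.

Fix $\varepsilon$ with $(1-\varepsilon)^2>c$. Let $B_1=\{i\in V_1:d_i(B_0)=K\}$ for a large constant $K$. By \eqref{pois} and the law of large numbers, $B_1$ has linear size, and its proportion of labels $-1$ is as small as we wish. We can thus arrange that $m_-/m_+\le(b/a)^{1-\varepsilon}$ for $B_1$.

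Finally let $k=\lfloor(1-\varepsilon)\Delta\rfloor$. Since $k!=n^{1-\varepsilon+o(1)}$, w.h.p.\ $n^{\varepsilon+o(1)}$ vertices of $V_2$ have $d_i(B_1)=k$. Give the label $+1$ to the first $\lceil(a/b)^{c\Delta}\rceil$ of them. By \eqref{pois}, the expected number of mistakes is $O((a/b)^{c\Delta-(1-\varepsilon)k})=o(1)$. \qed

\subsection{Below the threshold.}
We show that w.h.p., simultaneously for all $i\ne j$, the posterior odds of $g_i=g_j$ lie between $(b/a)^2-o(1)$ and $(a/b)^2+o(1)$. This implies part (2).

Let $\Q$ be the Erd\H{o}s--R\'enyi law with edge probability $\bar p$. For a set $J$ of pairs of vertices, put $\omega^J=\prod_{e\in J}\omega_e$, with $\omega$ as in \eqref{omega}, and let $\partial J$ be the set of vertices of odd degree in $J$. Define
$$\mathcal Z=\sum_{\partial J=\emptyset}\omega^J,\qquad \mathcal Z_{ij}=\sum_{\partial J=\{i,j\}}\omega^J.$$
Expanding the likelihood ratio $\prod(1+\omega_{uv}\sigma_u\sigma_v)$ shows that
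$$\Pb(A)=\mathcal Z\,\Q(A),\qquad\E[g_ig_j\mid A]=\mathcal Z_{ij}/\mathcal Z.$$
Under $\Q$ the $\omega_e$ are independent and centered, with variance $\theta^2/n$ and $|\omega_e|\le(a-b)/(a+b)$. Since $\lim\theta<1$, there is a $\zeta<1$ such that $\E_\Q|\omega_e|^s\le\zeta^s/n$ for all $s\ge2$.

Each $J$ above is an edge-disjoint union of cycles and, in the second sum, one path from $i$ to $j$. There are at most $n^\ell/(2\ell)$ cycles and $n^{\ell-1}$ such paths of length $\ell$. For either family we therefore have
\begin{equation}\label{count}
\sum_J(s/n)^{|J|}=O_s(1)\qquad(0<s<1).
\end{equation}
In particular $\E_\Q\mathcal Z^2=O(1)$, so events that hold w.h.p.\ under $\Q$ also do so under $\Pb$. Moreover $\Pb(\mathcal Z\le1/\log n)\le1/\log n$.

Let $\ell_0=\lfloor\varepsilon\log n\rfloor$ for a small fixed $\varepsilon$, and let $\mathcal Z^{(\ell)}_{ij}$ be the part of $\mathcal Z_{ij}$ with $|J|=\ell$. In the next two steps we work under $\Q$.

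\textit{The long terms.} By orthogonality and \eqref{count}, the sum of the terms with $|J|>K\log n$ has second moment $O(\zeta^{K\log n})$. For a large constant $K$, it is at most $1/n$ in modulus except with probability $n^{-8}$.

For $\ell_0<\ell\le K\log n$, expand the $2k$-th moment of $\mathcal Z^{(\ell)}_{ij}$, with $k$ fixed. A tuple $(J_1,\dots,J_{2k})$ with union $U$ contributes only if it covers each edge of $U$ at least twice. It then contributes at most $\zeta^{2k\ell}n^{-|U|}$. If the cycle space of $U$ has dimension $\nu(U)$, then $U$ has $2^{\nu(U)}$ subsets $J$ with $\partial J=\{i,j\}$. Hence
$$\E_\Q\big(\mathcal Z^{(\ell)}_{ij}\big)^{2k}\le\zeta^{2k\ell}\sum_U4^{k\nu(U)}n^{-|U|}.$$
Here $U$ has $O(\log n)$ edges, $i$ and $j$ lie in the same component, and all other vertices have degree at least 2. The weight factors over components. So the sum is at most $\Sigma_1e^{\Sigma_0}$, where $\Sigma_1$ runs over the possible components containing $i,j$ and $\Sigma_0$ over the other possible components.

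A component with cycle dimension $\nu$ consists of $\nu$ edges and a spanning tree with at most $2\nu+2$ leaves. Building the tree path by path shows that there are at most $(\log n)^{O(\nu+1)}$ shapes. A shape with $m$ edges has $m+1-\nu$ vertices. Consequently
$$\Sigma_1\le\sum_{\nu\ge0}(\log n)^{O(\nu+1)}n^{-1-\nu}\le1.$$
In $\Sigma_0$, the components with $\nu\ge2$ likewise contribute $o(1)$. Those with $\nu=1$ are cycles and contribute $O(4^k\log\log n)$. The moment is therefore at most $n\zeta^{2k\ell}$ for large $n$, and
$$\Q\big(|\mathcal Z^{(\ell)}_{ij}|>\zeta^{\ell/2}\big)\le n\zeta^{k\ell}\le n^{-9}$$
if $k$ is large enough. Altogether, for some $c'>0$,
\begin{equation}\label{long}
\Big|\sum_{\ell>\ell_0}\mathcal Z^{(\ell)}_{ij}\Big|\le n^{-c'}\qquad\text{except with probability }O(n^{-8}).
\end{equation}
Setting two prescribed entries of $A$ to zero produces a law of density at most 2 with respect to $\Q$. By a union bound, \eqref{long} holds w.h.p.\ for all $i,j$ and all graphs obtained by deleting at most two edges.

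\textit{The short terms.} We have $|\omega_e|\le\chi_e:=A_e+a/n$, and $\E_\Q\chi_e^s\le C/n$ for $s=1,2,3$. Let $Y$ be the sum of $\chi^J$ over $\partial J=\emptyset$, $|J|\le\ell_0$. Let $X_i$ be the sum of $\chi^J$ over paths that start at $i$ and have length between $0$ and $\ell_0$. By \eqref{count}, $\E_\Q Y\le C^{\ell_0}$.

The union of three such paths is a connected graph containing $i$ with $m\le3\ell_0$ edges. Choosing a spanning tree first shows that there are at most $(Cn)^m$ such graphs, and each arises from at most $8^m$ triples. Hence $\E_\Q X_i^3\le C^{\ell_0}$. For small $\varepsilon$ we conclude that w.h.p.\ $Y\le n^{0.1}$ and $\max_iX_i\le n^{0.4}$. These bounds persist when edges are deleted.

Suppose that $i$ and $j$ are at distance more than $\ell_0$. Then in every $J$ with $\partial J=\{i,j\}$ and $|J|\le\ell_0$, the path from $i$ to $j$ uses a non-edge. Cutting the path there gives
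\begin{equation}\label{short}
\sum_{\ell\le\ell_0}|\mathcal Z_{ij}^{(\ell)}|\le\frac anX_iX_jY\le an^{-0.1}.
\end{equation}

\textit{Summary.} The expected number of connected subgraphs with $m\le3\ell_0$ edges and $m-1$ vertices is at most $C^{\ell_0}/n$. So w.h.p.\ there are none. Three distinct paths between two vertices span a cycle space of dimension at least 2. Hence any $i\ne j$ are joined by at most two paths of length at most $\ell_0$.

Delete one edge from each of these paths. This changes $\mathcal Z$ by a bounded factor. By \eqref{long}, \eqref{short} and $\mathcal Z\ge1/\log n$, the posterior odds of $g_i=g_j$ in the new graph are $1+o(1)$. Restoring an edge multiplies the weight of each labeling by one of two numbers whose ratio is $e^\beta=a/b+o(1)$. The odds in the original graph are therefore within a factor $(a/b)^2+o(1)$ of 1, as claimed. \qed

\end{document}
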